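\documentclass{article}
\usepackage{amsmath,amssymb,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mm}{\underline{v}}
\newenvironment{pf}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\title{Own rewards and cheap talk are enough:\\ a folk theorem for social dilemmas with imperfect information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a social dilemma may be unable to see what their partners do, but they can see their own rewards. We ask whether this is enough to make cooperation an exact equilibrium among agents who discount the future. We show that it is, provided they can exchange unverifiable public messages. We work with ergodic partially observed Markov games whose state is announced at regular checkpoints, a class that contains every finite repeated game with observed own rewards. For two players we identify the limit set of sequential equilibrium payoffs whenever it has an interior, and show that a trusted mediator could not enlarge it. In a social dilemma it contains every efficient payoff that gives both players more than their minmax. For any number of players we prove a corresponding result with equilibrium threats. We use no side payments and place no rank, identifiability, independence or support condition on what the agents observe.
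\end{abstract}

\section{Introduction}
In a social dilemma each agent can gain at the expense of the group, and cooperation survives only if cheating is answered. When actions are hidden, it is not obvious what an agent should respond to. \citet{PL} proposed that it look at its own rewards. Their consequentialist conditional cooperator (CCC) cooperates while its average reward is above a threshold. Under their assumptions it earns the cooperative rate with a cooperative partner, and a partner who holds it below the threshold does no better than under mutual defection.

These guarantees stop short of making cooperation the partner's best choice. The threshold must leave room for bad luck, and a partner can help itself to that room. They also concern limiting averages, under which any finite amount of cheating is free. The underlying question is whether own rewards carry enough information to make cooperation an exact equilibrium under discounting.

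There is a classic reason for doubt. If a bad outcome does not show who caused it, then it seems that everyone must be punished for it, and these punishments will also be triggered by chance. \citet{RMM} showed that the resulting loss can persist however patient the players are. Discounted folk theorems therefore assume that observations can statistically detect deviations and, usually, attribute them. Such conditions are hard to check in a complex Markov game, and they fail in simple ones.

Our main contribution is to remove these conditions. If two patient agents see their own rewards and can talk, they can approach every efficient outcome of a social dilemma that leaves each above its minmax payoff. They can do so in an exact sequential equilibrium, whatever the joint distribution of their observations. We also determine which inefficient payoffs can be sustained. The answer is the same with or without a mediator. For more than two agents we obtain the efficient payoffs that improve on a stationary equilibrium, under a dimension condition.

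The key step is a consequence of independent randomization. Any statistic of one agent's experience splits into two parts. The first is its forecast of a quantity whose mean it cannot move. The second is a quantity whose mean nobody else can move. This lets us assign responsibility for luck even when no observation reveals who cheated.

Our agents do need two things that CCC does not: messages, and a public announcement of the state at fixed intervals, which may be arbitrarily long. We discuss both at the end.

\subsection{Related Work}
Without discounting the problem is well understood. \citet{Lehrer} studied two-player repeated games with observable payoffs, and \citet{RT} characterized the mediated equilibrium payoffs under general monitoring. Our notion of imitation is a version of Lehrer's indistinguishable and more informative actions. \citet{FL91} allow discounting but obtain approximate equilibria.

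Exact discounted folk theorems have been proved under public monitoring \citep{FLM}, under private monitoring with communication \citep{Compte,KM,Obara,MOP}, and for generic private monitoring with many signals and no communication \citep{Sugaya22}. Extensions to stochastic games cover perfect and public monitoring \citep{Dutta,FY,HSTV}. All of these restrict the monitoring structure. Secret randomization is known to help with attribution \citep{Kandori,KO}, especially when a mediator coordinates it \citep{Rahman12,Rahman14}.

Three papers are closest to ours, all on repeated games. \citet{CZ16} obtain approximate efficiency from observed own payoffs and communication. They assume side payments, full support of the signals and a unique efficient outcome. We need none of these. \citet{CZ23} show that the long-run cost of enforcing a given outcome comes from incentives that must vary across commonly known events. Our Lemma~\ref{sep} shows that independent randomization removes this cost. \citet{Sugaya15} characterizes limit payoffs under general monitoring when a third party can coordinate play. We show that two players who see their rewards can do without the third party.

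We borrow several tools: the recursive method of \citet{APS} and \citet{FL94}, delayed reports \citep{AMP,Compte}, scoring rules for reports \citep{KM}, mutual minmax punishment \citep{FM} and jointly controlled lotteries \citep{AM}. Having a player absorb a risk that it regards as fair is in the spirit of \citet{CZ16,CZ23}. Switching regimes on a statistic that the partner cannot manipulate is in the spirit of \citet{Sugaya22}.

\section{Consequentialist Equilibria}
\begin{defn}
A finite \textbf{game with checkpoints} has $n\ge2$ players, a set of states $S$, action sets $A_i$ and observation sets $Y_i$. In each round the state $s$ is public, the players simultaneously choose $a=(a_1,\dots,a_n)$, and $y=(y_1,\dots,y_n)$ is drawn from $p(\cdot\mid s,a)$. Player $i$ sees only $y_i$, which includes the next state $s'$.
\end{defn}

A repeated game is the case of one state. Any finite partially observed Markov game takes this form if its state is announced, or reset, every $H$ steps. A round is then $H$ steps, an action is a contingent plan for those steps, and $y_i$ is everything player $i$ saw during them.

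\begin{ass}[Own Rewards Are Observed]
Player $i$'s reward is a function $r_i(s,a_i,y_i)$.
\end{ass}

\begin{ass}[Ergodicity]
Every pure stationary profile induces a Markov chain on $S$ with a single recurrent class.
\end{ass}

Both assumptions hold throughout. Write $u_i(s,a)$ for the expected reward. Player $i$ maximizes $(1-\delta)\,\E\sum_t\delta^{t-1}r_{it}$, where $t$ counts rounds. After each round there are four stages of \emph{cheap talk}, in each of which the players simultaneously announce letters from a finite alphabet. Messages affect neither rewards nor transitions. No public randomization device is assumed. A sequential equilibrium is a profile that is optimal at every history, given beliefs that are pointwise limits of the beliefs under completely mixed profiles converging to it.

A stationary profile $\alpha=(\alpha_s)$ of independent mixed actions has a unique stationary distribution $\pi_\alpha$ and a vector of reward rates $\rho(\alpha)=\sum_s\pi_\alpha(s)u(s,\alpha_s)$. The \emph{feasible set} $\cF$ is the convex hull of these vectors. A payoff is \emph{efficient} if it is Pareto optimal in $\cF$. With two players, the \emph{minmax} payoff of $i$ is $\mm_i=\min_{\alpha_j}\max_{\alpha_i}\rho_i(\alpha)$, where $j$ is $i$'s partner. We write $v>v'$ when the inequality is strict in every coordinate.

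Some deviations can never be deterred. To describe them, fix a state and omit it from the notation. Call $z_i=(a_i,y_i)$ player $i$'s \emph{record}. Let $Z_i$ be the set of records that have positive probability for some $a_{-i}$. For $z=(z_1,\dots,z_n)$ put $q(z)=p(y\mid a)$.

\begin{defn}
A mixed action $\beta_i$ \textbf{imitates} $\alpha_i$ if there is a Markov kernel $\kappa$ on $Z_i$ such that
\begin{equation}\label{imit}
\sum_{z_i}\beta_i(a_i)\,q(z_i,z_{-i})\,\kappa(\tilde z_i\mid z_i)=\alpha_i(\tilde a_i)\,q(\tilde z_i,z_{-i})\qquad\text{for all }\tilde z_i,\ z_{-i}.
\end{equation}
Let $K_i(\alpha_i)$ be the set of such $\beta_i$. It is a polytope containing $\alpha_i$.
\end{defn}

An imitator can translate its record so that, to everyone else, it looks exactly like a player who used $\alpha_i$. Let each player use its favorite imitation, and define
\[
\bar u_i(s,\alpha_s)=\max_{\beta_i\in K_i(\alpha_{s,i})}u_i(s,\beta_i,\alpha_{s,-i}),\qquad
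\bar\rho(\alpha)=\sum_s\pi_\alpha(s)\,\bar u(s,\alpha_s).
\]
Let $\cE$ be the closed convex hull of the vectors $\bar\rho(\alpha)$. Since the other players see their own rewards, an imitation cannot hurt them. It follows that $\cE$ contains every efficient payoff (Lemma~\ref{basic}). Our main result says that imitation and the minmax are the only constraints on two patient players.

\begin{thm}\label{two}
Let $n=2$ and $\cQ=\{v\in\cE: v\ge\mm\}$.
\begin{enumerate}
\item \textbf{Rewards and Talk Are Enough:} For every $v$ in the interior of $\cQ$ there are a finite alphabet and $\bar\delta<1$ such that, for all $\delta\in(\bar\delta,1)$ and all initial states, $v$ is the payoff of a sequential equilibrium.
\item \textbf{A Mediator Adds Nothing:} Every limit of Nash equilibrium payoffs as $\delta\to1$ lies in $\cQ$. This holds for any form of communication, including private communication with a trusted mediator.
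\item \textbf{Cooperation Is Sustainable:} If no feasible payoff is best for both players, then every efficient $v>\mm$ is a limit of interior points of $\cQ$, and hence of sequential equilibrium payoffs.
\end{enumerate}
\end{thm}

Parts 1 and 2 identify the limit set whenever $\cQ$ has an interior. The hypothesis of part 3 says only that there is some conflict of interest.

With more players we use the same threat as CCC, namely an equilibrium. Call $v^D$ a \emph{stationary equilibrium payoff} if there are a stationary profile $\alpha^D$ and functions $h_i$ on $S$ such that, for all $i$ and $s$,
\begin{equation}\label{nash}
v^D_i+h_i(s)=\max_{a_i}\big\{u_i(s,a_i,\alpha^D_{s,-i})+\E[h_i(s')\mid s,a_i,\alpha^D_{s,-i}]\big\},
\end{equation}
with $\alpha^D_{s,i}$ supported on the maximizers. In a repeated game this is a Nash payoff of the stage game.

\begin{thm}\label{many}
Let $n\ge2$ and let $v^D$ be a stationary equilibrium payoff. The conclusion of Theorem~\ref{two}, part 1, holds for every $v>v^D$ in the interior of $\cE$. In particular, if $\cE$ has an interior, then every efficient $v>v^D$ is a limit of sequential equilibrium payoffs.
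\end{thm}

The set $\cE$ has an interior if, for example, $v^D$ and the efficient payoffs do not all lie in one hyperplane.

\section{Implementation of the Equilibria}
Like CCC, our agents keep a running account. Here it is a public vector $w$ of promised payoffs. Play proceeds in blocks of $T$ rounds. During a block the agents report their records, and the reports determine a vector $\tau$ of notional transfers. No money changes hands: $\tau$ is paid by revising $w$.

\begin{algorithm}
\caption{Equilibrium play}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} target $v$, discount factor $\delta$, a finite library of blocks
\State $w\gets v$
\While{the game continues}
\State Select a block that pushes $w$ back toward $v$, and let $T$ be its length
\State Play the block and compute $\tau$ from its states and messages
\State $w\gets w+(1-\delta)\delta^{-T}\big(w\sum_{t\le T}\delta^{t-1}+\tau\big)$
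\EndWhile
\end{algorithmic}
\end{algorithm}

The difficulty is that promises must stay in range after \emph{every} history. If the agents knew that incentives would lapse after an extreme run of luck, they would adjust their play slightly earlier, and cooperation could unravel.

Near the efficient frontier we must cap a weighted sum of the transfers. We have every agent randomize a little. The split described in the introduction then lets us rewrite the transfers so that one agent, whatever it has seen, forecasts no surplus or deficit. That agent pays a small quadratic charge on the realized imbalance. The charge caps the sum, and its expected cost to a truthful agent is exactly zero.

Near the minmax we must instead put a floor under both transfers. Here a coin selects one agent in each round to report immediately. An agent whose reports show too much bad luck is released from punishing its partner. The partner benefits from this release, so we pay that benefit through a martingale whose mean the partner cannot affect.

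\section{Examples}
\subsection{Example: Noisy Prisoner's Dilemmas}
Take any finite repeated game whose expected rewards form a Prisoner's Dilemma. A player's probability of cooperating strictly affects its partner's expected reward, so $K_i(\alpha_i)=\{\alpha_i\}$ and $\cE=\cF$. By Theorem~\ref{two}, the limit set consists of all feasible payoffs that are at least as good for both players as mutual defection. This holds for every noise distribution, including ones where harm is rare and large, as in the risky Pong game of \citet{PL}.

As a concrete case, let each player work or shirk. Work costs $3$. A project succeeds with probability $(1+k)/4$ when $k$ players work, and success pays each player $8$. Only success or failure is seen. Mutual work yields a total of $6$ per round.

Without talk, strategies that depend only on past outcomes cannot exceed a total of $5$, by the argument of \citet{RMM}. Shirking gains $1$ and raises the chance of failure by $1/4$. So if both players are to work with positive probability, a failure must cost each at least $4$, which wastes at least $2$ per round. If one player shirks for sure, the total is at most $5$. Our equilibria approach $6$.

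\subsection{Example: Secret Waste}
The set $\cQ$ can be smaller than the usual folk theorem set. Consider the Battle of the Sexes with observed choices and payoffs $(2,1)$, $(1,2)$ and $(0,0)$, so that $\mm=(2/3,2/3)$. Let player 1 also be able to discard one unit of reward in secret. Then $(0.8,2)$ is feasible and strictly above the minmax. However, keeping the unit imitates discarding it. So $\cE$ is the original triangle, and $(0.8,2)$ is not a limit of equilibrium payoffs.

\section{Conclusion, Limitations and Future Work}
We have shown that the information on which CCC relies is enough for exact equilibrium. A deviation that harms someone shows up in that agent's rewards. Patient agents who can talk can turn this into incentives at vanishing cost, even if they never learn who deviated.

The result has limits. We do not know whether two players can always dispense with talk. We also do not cover states that stay hidden forever, because private beliefs about the state would then give agents a small stake in reports to which our construction makes them indifferent. For three or more players Theorem~\ref{many} gives only a sufficient condition. Finally, the construction assumes a known game, and the patience it requires may grow very quickly with the time between checkpoints. Finding versions that can be learned is a natural next step.

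\newpage
\section{Technical Appendix}
\subsection{Notation and Standard Facts}
Write $x^+=\max(x,0)$, $x^-=\max(-x,0)$, $\omega_t=\delta^{t-1}$ and $D=\sum_{t\le T}\omega_t$. We always fix the one-round objects first, then take $T$ large, and then take $\delta$ close enough to $1$ that $\omega_T\ge1/2$. The constants $C$ and $\gamma$ do not depend on $T$ or $\delta$, and $C$ may change from line to line. Terms $O(\cdot)$ and $o(1)$ in $T$ are uniform in $\delta$ and in the history. We use three standard facts.

\textbf{(F1)} In a finite unichain Markov decision problem there are a number $g$ and a function $h$ with $g+h(s)=\max_a\{r(s,a)+\E[h(s')\mid s,a]\}$. The number $g$ is the best reward rate, and a pure stationary policy attains it \citep[Section 8.4]{Puterman}. With one action per state this is Poisson's equation. Mixed stationary profiles in our game are unichain, and $\pi_\alpha$ and the normalized solution of Poisson's equation are continuous in $\alpha$. Hence the discounted payoff of $\alpha$ is within $O(1-\delta)$ of $\rho(\alpha)$, uniformly in $\alpha$.

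\textbf{(F2)} Summation by parts gives $\big|\sum_{t\le T}\omega_t(h(s_{t+1})-h(s_t))\big|\le2\max|h|$.

\textbf{(F3)} If $M$ is a sum of at most $T$ martingale differences bounded by $C$, the Azuma--Hoeffding inequality gives $\Pr(M\le-x)\le e^{-x^2/(2TC^2)}$. So $\E(cT^{3/4}+M)^-=o(1)$ for every fixed $c>0$.

\subsection{Incentives in One Round}
\begin{lem}\label{basic}
(a) Replacing $\alpha_j$ by an imitation does not change the law of $y_{-j}$, for any $a_{-j}$. In particular it changes neither the transitions nor the expected rewards of the other players.

(b) The set $\cE$ lies in $\cF$ and contains every efficient payoff and every stationary equilibrium payoff.

(c) Every $\bar\rho(\alpha)$ is a limit of vectors $\bar\rho(\alpha')$ with $\alpha'$ of full support.
\end{lem}
\begin{pf}
For (a), sum \eqref{imit} over $\tilde z_j$.

For (b), let $\beta$ consist of the maximizers that define $\bar u$. By (a), $\rho(\beta)=\bar\rho(\alpha)\ge\rho(\alpha)$. So $\cE\subseteq\cF$, and every point of $\cF$ is weakly dominated by a point of $\cE$. Efficient points therefore lie in $\cE$. An imitation leaves the second term of \eqref{nash} unchanged, so $\bar\rho(\alpha^D)=v^D$.

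For (c), mix $\alpha$ with the uniform profile using a vanishing weight. Mixing an imitation of $\alpha_i$ in the same way gives an imitation of the perturbed action. Conversely, limits of imitations of the perturbed actions imitate $\alpha_i$. So $\bar u$ converges, and so does the stationary distribution.
\end{pf}

For the rest of this subsection fix a state. The \emph{row} of a record $z_i$ is the nonzero vector $q_i(z_i)=q(z_i,\cdot)\in\R^{Z_{-i}}$. Let $R_i$ be the span of all of $i$'s rows. Call $\beta_i$ \emph{attentive} if the rows with $\beta_i(a_i)>0$ already span $R_i$. By \eqref{imit}, every imitation of a full-support action is attentive. A profile is attentive if each of its components is.

\begin{lem}\label{inj}
If $\beta_{-i}$ is attentive, then the map $(\Phi x)(z_{-i})=\beta_{-i}(a_{-i})\,x(z_{-i})$ is injective on $R_i$.
\end{lem}
\begin{pf}
Let $x=\sum_{z_i}c(z_i)q_i(z_i)$ vanish whenever all actions in $a_{-i}$ are in the supports. Take $j\ne i$ and fix the other coordinates in their supports. As a function of $z_j$, the value of $x$ is a linear functional of $q_j(z_j)$. It vanishes on a spanning set of rows, and so for every $z_j$. Repeating this for each $j$ in turn removes all the restrictions and gives $x=0$.
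\end{pf}

Let $\beta_{-i}$ be attentive. The probability $p_i(z_i)$ of seeing $y_i$ after playing $a_i$ is the sum of the coordinates of $\Phi q_i(z_i)$, so it is positive for every $z_i\in Z_i$. The posterior on $z_{-i}$ is $b_i(z_i)=\Phi q_i(z_i)/p_i(z_i)$. Two records have the same posterior exactly when their rows are proportional. We call a report $\hat z_i$ a \emph{lie} if its row is not proportional to that of the true record.

A \emph{contract} is a function $f_i$ of all the reported records. Its \emph{interim value} is $V_i(z_i)=\langle b_i(z_i),f_i(z_i,\cdot)\rangle$. Given payoffs $u:A_i\to\R$, the contract \emph{enforces} $\beta_i$ if
\begin{enumerate}
\item[(E1)] $\langle b_i(z_i),f_i(\hat z_i,\cdot)\rangle\le V_i(z_i)$ for all $z_i,\hat z_i$, strictly if and only if $\hat z_i$ is a lie;
\item[(E2)] every action in the support of $\beta_i$ maximizes $u(a_i)+\E[V_i\mid a_i]$.
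\end{enumerate}
The maximum in (E2) is the \emph{value} of the contract. We can set it freely by adding a constant. For any finite collection of such contracts, every lie costs at least some $\gamma>0$.

\begin{lem}[Enforcement]\label{enf}
Let $u:A_i\to\R$ and $\epsilon>0$.

(a) For every $\alpha_i$ there is $\beta_i\in K_i(\alpha_i)$ with $u(\beta_i)\ge\max_{K_i(\alpha_i)}u-\epsilon$ that can be enforced against every attentive $\beta_{-i}$.

(b) There is an attentive $\beta_i$ that can be enforced against every attentive $\beta_{-i}$ by a contract with $V_i\ge0$ and value at most $\max u+\epsilon$.
\end{lem}
\begin{pf}
Let $N_0$ be a convex, positively homogeneous function on $\R^{Z_{-i}}$. Let $N=N_0+\eta\|\cdot\|$, with $\eta>0$ and the Euclidean norm. For each $\hat z_i$ choose a subgradient $\ell$ of $N$ at $q_i(\hat z_i)$. Then $\langle\ell,q_i(z_i)\rangle\le N(q_i(z_i))$. By Cauchy--Schwarz, equality holds exactly when the two rows are proportional. By Lemma~\ref{inj} we can choose $f_i(\hat z_i,\cdot)$ with $\langle\Phi x,f_i(\hat z_i,\cdot)\rangle=\langle\ell,x\rangle$ for all $x\in R_i$. This contract satisfies (E1), and
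\[
V_i(z_i)=\frac{N(q_i(z_i))}{p_i(z_i)},\qquad \E[V_i\mid a_i]=N[a_i]:=\sum_{y_i}N(q_i(a_i,y_i)).
\]
The last quantity does not depend on $\beta_{-i}$. It remains to choose $N_0$. Take $\eta$ so small that $\eta\sum_{y_i}\|q_i(a_i,y_i)\|\le\epsilon$ for all $a_i$.

(a) Let $\beta_i$ maximize $\sum_{a_i}\beta_i(a_i)\big(u(a_i)+\eta\sum_{y_i}\|q_i(a_i,y_i)\|\big)$ over $K_i(\alpha_i)$. This is a linear program in $\beta_i$ and the variables $x(z_i,\tilde z_i)=\beta_i(a_i)\kappa(\tilde z_i\mid z_i)\ge0$, which satisfy $\sum_{\tilde z_i}x(z_i,\tilde z_i)=\beta_i(a_i)$. By duality there are vectors $\psi(\tilde z_i)$ such that the solution stays optimal when we drop \eqref{imit} and add $\sum x(z_i,\tilde z_i)\langle\psi(\tilde z_i),q_i(z_i)\rangle$ to the objective. Maximizing over $x$ first gives (E2) with $N_0=\max_{\tilde z_i}\langle\psi(\tilde z_i),\cdot\rangle$.

(b) Start with $N_0=0$. Let $U$ be the span of the rows of the actions that maximize $u+N[\cdot]$. If $U\ne R_i$, add $c\operatorname{dist}(\cdot,U)$ to $N_0$. This does not affect the current maximizers, and it raises the payoff of some other action. Take the smallest $c>0$ at which a new action ties with them. The maximum is unchanged and the set of maximizers grows. After finitely many steps $U=R_i$. Let $\beta_i$ be uniform on the maximizers.
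\end{pf}

\begin{lem}[Separation]\label{sep}
Let $\beta$ be attentive, and let $\varphi_0:Z_i\to\R$ have mean zero under $\beta$. Then
\[
\varphi_0(z_i)=\langle b_i(z_i),m\rangle+e(z_i)\qquad\text{for all }z_i\in Z_i,
\]
for some functions $m(z_{-i})$ and $e(z_i)$ such that
\[
\E_{a_i,\beta_{-i}}\,m=0\ \text{ for all }a_i,\qquad \E_{\beta_i,a_{-i}}\,e=0\ \text{ for all }a_{-i}.
\]
\end{lem}
\begin{pf}
The functions with such a decomposition form a subspace of $\R^{Z_i}$. It suffices to show that any $\mu$ orthogonal to this subspace is a multiple of the law of $z_i$ under $\beta$.

Since $\mu$ is orthogonal to every admissible $e$, it is a linear combination of the laws of $z_i$ under the profiles $(\beta_i,a_{-i})$. It therefore vanishes when $\beta_i(a_i)=0$, and we can write $\mu(z_i)=\varphi(z_i)\beta_i(a_i)p_i(z_i)$.

Next, $\sum_{z_i}\mu(z_i)b_i(z_i)$ is orthogonal to every admissible $m$. So it is a linear combination, with coefficients $c(a_i)$, of the laws of $z_{-i}$ under $(a_i,\beta_{-i})$. Cancelling $\Phi$ by Lemma~\ref{inj}, we get
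\[
\sum_{z_i}\varphi(z_i)\beta_i(a_i)\,q_i(z_i)=\sum_{z_i}c(a_i)\,q_i(z_i).
\]
Fix any $a_{-i}$ and sum the coordinates over $y_{-i}$. This gives $\E_{\beta_i,a_{-i}}\varphi=\bar c$, where $\bar c=\sum_{a_i}c(a_i)$. Hence $\varphi-\bar c$ is itself an admissible $e$, and
\[
0=\langle\mu,\varphi-\bar c\rangle=\E_\beta[\varphi(\varphi-\bar c)]=\operatorname{Var}_\beta\varphi .
\]
So $\varphi$ is constant on the support, as required.
\end{pf}

We will often use the following observation. Suppose that in some set of rounds the other players use attentive mixed actions that depend only on public information. Suppose also that their later actions and messages have so far made no use of their private records from those rounds. Then, whatever $i$ does, those records are independent given $i$'s history, with laws $b_i(z_{it})$. This holds because the likelihood factors across rounds and the next state is part of $z_{it}$. We call these the \emph{product posteriors}.

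\subsection{From Blocks to Equilibria}
We describe talk by the meanings available at each stage. The alphabet is partitioned among them, and a player chooses uniformly among the letters with its intended meaning. A stage with one meaning is silent. The available reports about round $t$ are the records at $s_t$ that show the true $s_{t+1}$.

\begin{defn}
A \textbf{block} consists of a length $T$, a talk protocol and, for each initial state and each $\delta$ near $1$, transfers $\tau\in\R^n$ that depend on the states and messages in the block. The transfers must be bounded uniformly in $\delta$. The $T$-round game with payoffs $\sum_t\omega_tr_{it}+\tau_i$ must have a sequential equilibrium with payoff zero for every player. The block \textbf{scores} $k$ in direction $\lambda$ if $\lambda\cdot\tau\le-kD$ always.
\end{defn}

Let $k(\lambda)$ be the supremum of the scores in direction $\lambda$. The next lemma is the argument of \citet{FL94}, applied to blocks.

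\begin{lem}\label{rec}
Suppose that $d>0$ and $k(\lambda)>\lambda\cdot v+d$ for every unit vector $\lambda$. Then $v$ satisfies the conclusion of Theorem~\ref{two}, part 1.
\end{lem}
\begin{pf}
Let $W$ be the closed ball of radius $d$ around $v$. For each $\lambda$ some block has $\lambda\cdot(Dw+\tau)$ negative and bounded away from zero, uniformly over $w\in W$. Since $Dw+\tau$ is bounded, the same block works for nearby directions. By compactness there are finitely many blocks and constants $c,L>0$ with the following property: for each unit $\lambda$, one of the blocks has $\lambda\cdot(Dw+\tau)\le-c$ and $\|Dw+\tau\|\le L$ throughout. One finite alphabet serves them all.

Given $w\in W$, play the block for the direction of $w-v$, or any of them if $w=v$. Then move to $w'=w+\xi(Dw+\tau)$, where $\xi=(1-\delta)\delta^{-T}$, as in Algorithm~\ref{alg}. If $\|w-v\|\ge d/2$, then
\[
\|w'-v\|^2\le\|w-v\|^2-\xi cd+\xi^2L^2 .
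\]
Otherwise $\|w'-v\|\le d/2+\xi L$. In both cases $w'\in W$ for $\delta$ near $1$. Moreover,
\[
(1-\delta)\sum_t\omega_tr_t+\delta^Tw'=w+(1-\delta)\Big(\sum_t\omega_tr_t+\tau\Big).
\]
Let the players follow each block's equilibrium and ignore their private histories from earlier blocks. Promises are bounded, so the identity shows that the continuation payoff at the start of a block is $w$. It also shows that no deviation within one block is profitable. By induction and discounting, no deviation is profitable.

For consistency, use within each block the trembles that justify its equilibrium. Given the public history at its start, play in a block is independent of earlier private histories. Beliefs about the current block are therefore those of the block equilibrium. Beliefs about earlier blocks do not affect incentives, and they converge along a diagonal subsequence.
\end{pf}

\subsection{Blocks for Cooperation}
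\begin{lem}\label{pos}
If $\lambda$ has a positive coordinate, then $k(\lambda)\ge\max_{x\in\cE}\lambda\cdot x$. For every $\lambda$ and every stationary equilibrium payoff, $k(\lambda)\ge\lambda\cdot v^D$.
\end{lem}
\begin{pf}
\textbf{(Part 1: two nonzero coordinates.)} Relabel the players so that $\lambda_1>0$ and $\lambda_2\ne0$. Fix a full-support stationary $\alpha$ and $\epsilon>0$. In each state apply Lemma~\ref{enf}(a) to the payoffs $u_i(s,\cdot,\alpha_{s,-i})$. This gives an attentive profile $\beta_s$. By Lemma~\ref{basic}(a) these are also the payoffs against $\beta_{s,-i}$, so $\beta_s$ is enforced by contracts $f^s_i$, which we normalize to have value zero. Each coordinate of $x=\rho(\beta)$ is within $\epsilon$ of that of $\bar\rho(\alpha)$.

By (F1) choose $h$ with $\lambda\cdot x+h(s)=\lambda\cdot u(s,\beta_s)+\E[h(s')\mid s,\beta_s]$. Define
\[
g^s(z)=\lambda\cdot f^s(z)+\lambda\cdot x+h(s)-h(s'),
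\]
where $s'$ is read from $z_1$. This has mean zero under $\beta_s$. Apply Lemma~\ref{sep} to $\varphi_0(z_1)=\langle b_1(z_1),g^s(z_1,\cdot)\rangle$. Subtract $m/\lambda_1$ from $f_1^s$ and $e/\lambda_2$ from $f_2^s$. Each subtracted term is independent of its recipient's report and has mean zero under each of its recipient's actions. So the contracts still enforce $\beta_s$ with value zero. Recomputing $g^s$ with the new contracts gives
\begin{equation}\label{fair}
\langle b_1(z_1),g^s(z_1,\cdot)\rangle=0\qquad\text{for every }z_1 .
\end{equation}

In the block the players follow $\beta$ in silence for $T$ rounds, and then simultaneously report all their records. Put $g_t=\omega_tg^{s_t}(\hat z_t)$ and $G=\sum_tg_t$. The transfers are
\[
\tau_i=\sum_t\omega_tf_i^{s_t}(\hat z_t)\quad(i\ne1),\qquad
\tau_1=\sum_t\omega_tf_1^{s_t}(\hat z_t)-\frac{G^2-\sum_tg_t^2}{4\lambda_1\sqrt T}.
\]

Fix any history of player 1 and any report, with the others truthful. Let $\bar g_t$ be the conditional mean of $g_t$. By \eqref{fair}, $\bar g_t=0$ unless the report about round $t$ is a lie. Under the product posteriors, $G^2-\sum_tg_t^2$ has conditional mean
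\[
\Big(\sum_t\bar g_t\Big)^2-\sum_t\bar g_t^2\ \ge\ -\sum_t\bar g_t^2 .
\]
The quadratic charge therefore has mean zero if player 1 tells no lies. Each lie gains at most $C/\sqrt T$ from the charge and loses at least $\gamma/2$ from the contract.

Thus for large $T$ truthful reporting is optimal for every player after every history, and it yields the expected transfer $\sum_t\omega_tV_i(z_{it})$. Every contract has value zero in every state, so by (E2) following $\beta$ is optimal at every history and yields zero.

Finally, $G-G^2/(4\sqrt T)\le\sqrt T$ and $\sum_tg_t^2\le CT$. With (F2) this gives $\lambda\cdot\tau\le-D\,\lambda\cdot x+O(\sqrt T)$ for all reports. Let $T\to\infty$ and then $\epsilon\to0$, and apply Lemma~\ref{basic}(c).

\textbf{(Part 2: $\lambda$ is the $i$th coordinate vector.)} Apply (F1) to the problem of maximizing $u_i$ over joint actions. Its best rate is $g=\max_{x\in\cF}x_i$. The \emph{shaped reward} $\tilde r_i=r_i+h(s')-h(s)-g$ has expectation $\tilde u_i$ with $\max_a\tilde u_i(s,a)=0$ in every state. For a large constant $\Lambda$, any maximizer $a^s$ of $\Lambda\tilde u_i+\sum_{l\ne i}u_l$ at $s$ has $\tilde u_i(s,a^s)=0$.

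The players use $a^s$ and report after every round. In each round, with weight $\omega_t$, player $i$ is paid $h(s')-h(s)-g$. Each $j\ne i$ is paid the reported value of $\Lambda\tilde r_i+\sum_{l\ne i,j}r_l$, less the maximum just defined. This is a Groves payment based on reported rewards, as in \citet{Mezzetti}. Nobody's report affects its own payoff. In each round a player expects at most zero, and exactly zero if it conforms. So this is a block, and by (F2) it scores $g-O(1/T)$.

\textbf{(Part 3: stationary equilibria.)} Play $\alpha^D$ and set $\tau_i=\sum_t\omega_t(h_i(s_{t+1})-h_i(s_t)-v_i^D)$. By \eqref{nash} this is a block, and by (F2) it scores $\lambda\cdot v^D-O(1/T)$.
\end{pf}

\subsection{A Block for Mutual Punishment}
\begin{lem}\label{neg}
If $n=2$ and $\lambda\le0$, then $k(\lambda)\ge\lambda\cdot\mm$.
\end{lem}

The idea is that each player minmaxes the other and is compensated through an account with a floor. A player whose account neared the floor would lose its incentives, so we release it before that happens. Each round counts for only one account. Hence a player's immediate reports tell its partner nothing about the partner's own contract payments.

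\begin{pf}
Fix $\epsilon>0$ and a full-support stationary $\alpha$ such that $i$'s best rate $B_i$ against $\alpha_j$ is at most $\mm_i+\epsilon$, for both $i$. Take $h_i$ from (F1) for this best-reply problem, and put $\tilde r_i=r_i+h_i(s')-h_i(s)-B_i$. Against $\alpha_j$, or any imitation of it, the largest expected shaped reward in each state is zero.

Let $\theta=T^{3/4}$. We construct a sequential equilibrium for the payoffs $\sum_t\omega_t\tilde r_{it}+\tilde\tau_i$, with bounded transfers $\tilde\tau_i\ge-\theta-2$, in which each player gets $\theta+1+\epsilon D$. Adding the shaping terms to $\tilde\tau_i$ and subtracting this payoff then gives a block with
\[
\tau_i\ge-(\mm_i+2\epsilon)D-O(T^{3/4}),
\]
which proves the lemma.

\textbf{(Part 1: regimes.)} We define three regimes. Each specifies, for every state, an attentive profile and contracts that enforce it for the shaped rewards, with value $\epsilon$. We suppress the state in the notation.

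In \emph{regime 0} both players imitate $\alpha$, as in Lemma~\ref{enf}(a). Expected shaped rewards are at most zero, so $\E V_i\ge0$. Apply Lemma~\ref{sep} to $V_i-\E V_i$ and subtract $m$ from $f_i$. We then have
\begin{equation}\label{ve}
V_i(z_i)\ge e_i(z_i)\quad\text{for all }z_i,
\end{equation}
where $e_i$ has mean zero whatever $j$ does, provided that $i$ conforms.

In \emph{regime $k$}, for $k=1,2$, player $k$ is the \emph{target}. It uses the mixed action given by Lemma~\ref{enf}(b) for its shaped payoffs against $\alpha_{-k}$. Its partner uses an imitation of $\alpha_{-k}$, chosen by Lemma~\ref{enf}(a) against that mixed action. The target's contract has value at most $\epsilon$, so after normalizing it still has $V_k\ge0$.

\textbf{(Part 2: the protocol.)} The block has two phases. In each round of \emph{Phase I}:
\begin{enumerate}
\item The players act according to regime 0.
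\item Each announces a fair random bit. The parity selects one player to be \emph{examined}.
\item The examined player $i$ reports its record $\hat z_{it}$.
\item Its partner may \emph{object}. It is meant to do so exactly when the report is \emph{impossible} given its own record, that is, when $q(\hat z_{it},z_{jt})=0$.
\end{enumerate}
Only a lie can be impossible. Let $x_{it}=2\omega_t$ if $i$ is examined in round $t$, and $x_{it}=0$ otherwise. Define the public process
\[
L^i_t=\prod_{t'\le t}\Big(1-\frac{x_{it'}\,e_i(\hat z_{it'})}{\sqrt T}\Big).
\]
Phase I ends after the first round $\nu$ in which there is an objection, or some $L^k_\nu\ge T^2$, or $\nu=T$. For large $T$ every factor lies in $[1/2,3/2]$, so $0<L^i_t\le2T^2$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, together with \eqref{ve}, we get for all reports and all $t\le\nu$
\begin{equation}\label{luck}
\sum_{t'\le t}x_{it'}V_i(\hat z_{it'})\ \ge\ -\sqrt T\,\big(\log(2T^2)+C\big)\ \ge\ -\theta/2 .
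\end{equation}

In \emph{Phase II} the players follow regime $k$ in silence until round $T$. If Phase I ended without an objection and $L^k_\nu\ge T^2$, the target is this $k$. It is unique because only one process moves in each round. After an objection, a player who has followed the rules for messages treats its partner as the target. At the end of the block both players simultaneously report all their unreported records. If there was an objection, each also names the target.

For a sum $X$ of contract payments to $i$ plus public terms, let $\hat\E_iX^-$ be the mean of $X^-$ when $i$'s reports are held fixed and $j$'s records are drawn independently from the posteriors $b_i(\hat z_{it})$. Using the regime 0 contracts, define
\[
F_i=\theta+L^j_\nu+\sum_{t\le\nu}x_{it}f_i(\hat z_t),\qquad P_i=F_i^+-\hat\E_iF_i^- .
\]
Using the regime $k$ contracts, put $X_i=\sum_{t>\nu}\omega_tf_i(\hat z_t)$ and
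\[
J_k=(\theta+X_k)^+-\theta-\hat\E_k(\theta+X_k)^-,\qquad J_{-k}=X_{-k}.
\]
If there is no target, let $J_i=0$. By \eqref{luck}, $V_k\ge0$ and (F3), both correction terms $\hat\E$ are $o(1)$ for all reports. The transfers are as follows.
\begin{itemize}
\item If there was no objection, $\tilde\tau_i=P_i+J_i$.
\item If there was one and both players name $k$, then $\tilde\tau_k=J_k$ and $\tilde\tau_{-k}=J_{-k}+(T+1-\nu)T^3$.
\item If the names differ, both players get $-\theta-1$.
\end{itemize}
For large $T$ we have $P_i\ge-1$ and $J_k\ge-\theta-1$. The payment $J_{-k}\ge-CT$ is covered either by the term $L^k_\nu\ge T^2$ in $F_{-k}$ or by the bonus after an objection. Hence $\tilde\tau_i\ge-\theta-2$ always. A player's final reports about Phase I do not enter its own transfer.

\textbf{(Part 3: incentives in Phase II.)} Let the target's partner follow regime $k$ and report truthfully. At the final report put $Y=\sum_{t>\nu}\omega_tV_k(z_{kt})\ge0$. If the target tells no lie, the correction term is exact and the conditional mean of $J_k$ is $Y$. If it lies, then $X_k$ has conditional mean at most $Y-\gamma/2$, and differs from this mean by a sum $M$ of independent, bounded, centered terms. By (F3),
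\[
\E J_k\le\E(\theta+Y-\gamma/2+M)^+-\theta\le Y-\gamma/2+o(1)<Y .
\]
So truthful reporting is optimal at every history, and by (E2) so is following regime $k$. For the other player the same follows directly from (E1) and (E2). Each player's shaped rewards in Phase II plus $J_i$ are worth $\epsilon\sum_{t>\nu}\omega_t$. Naming a different target from the one the partner names never helps.

\textbf{(Part 4: incentives in Phase I.)} Let $j$ follow the protocol, and let $i$ use any strategy. After any objection $j$ treats $i$ as the target, so in that case set $P_i=0$. By Part 3, $i$'s payoff is at most
\[
\E\Pi+\E[P_i-F_i],\qquad\text{where }\ \Pi=\sum_{t\le\nu}\omega_t\tilde r_{it}+F_i+\epsilon\sum_{t>\nu}\omega_t ,
\]
with equality if $i$ conforms. Let $\cG_t$ be the history of both players through round $t$, before any final reports. For $t\le\nu$ define the loss
\[
\Delta_t=\epsilon\omega_t-\E\big[\omega_t\tilde r_{it}+x_{it}f_i(\hat z_{it},z_{jt})\,\big|\,\cG_{t-1}\big],
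\]
and let $\Delta_t=0$ afterwards. Since $j$'s bit is fair, the choice of the examined player is uniform and independent of the records. By (E1) and (E2),
\begin{equation}\label{loss}
\Delta_t\ge\gamma\Pr(i\text{ lies in round }t\text{ of Phase I}\mid\cG_{t-1}),
\end{equation}
and $\Delta_t=0$ if $i$ conforms. Player $i$ cannot move the mean of $e_j$, so $L^j$ is a martingale and $\E L^j_\nu=1$. Therefore
\[
\E\Pi=\theta+1+\epsilon D-\E\sum_t\Delta_t .
\]
It remains to show that $\E[P_i-F_i]\le\E\sum_t\Delta_t$, with both sides zero if $i$ conforms.

Let $\sigma$ be the round of $i$'s first lie in Phase I, with $\sigma=\infty$ if there is none. Before a lie, $j$ never objects and reports only about rounds in which $j$ was examined. So $i$ has the product posteriors on the rounds that enter $F_i$. Suppose $\sigma=\infty$, and condition on $i$'s history at the end of Phase I. If $i$ did not object, the correction term is exact and $P_i-F_i$ has mean zero. If $i$ did object, then $P_i-F_i=-F_i$ has negative mean by \eqref{luck}.

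Now suppose $\sigma<\infty$. With or without an objection, $P_i-F_i\le F_i^-$. Write $f_{it}=f_i(\hat z_{it},z_{jt})$. Expected shaped rewards are at most zero, so $\E[x_{it}f_{it}\mid\cG_{t-1}]\ge-\Delta_t$ for $t\le\nu$. Applying \eqref{luck} to the rounds before $\sigma$ gives
\[
F_i\ \ge\ \frac\theta2-C-\sum_{t>\sigma}\Delta_t+M_1+M_2,
\]
where
\[
M_1=\sum_{t<\sigma}x_{it}\big(f_{it}-V_i(\hat z_{it})\big),\qquad
M_2=\sum_{\sigma<t\le\nu}\big(x_{it}f_{it}-\E[x_{it}f_{it}\mid\cG_{t-1}]\big).
\]
For large $T$ it follows that
\[
F_i^-\le\sum_{t>\sigma}\Delta_t+(\theta/5+M_1)^-+(\theta/5+M_2)^- .
\]
Given $i$'s history at the moment of its first lie, $M_1$ is a sum of independent, bounded, centered terms. Given $\cG_\sigma$, $M_2$ is a sum of bounded martingale differences. By (F3),
\[
\E[F_i^-;\,\sigma<\infty]\le\E\sum_{t>\sigma}\Delta_t+o(1)\Pr(\sigma<\infty).
\]
By \eqref{loss}, $\E\sum_{t\le\sigma}\Delta_t\ge\gamma\Pr(\sigma<\infty)$. For large $T$ this absorbs the last term, which proves the claim. So conforming is optimal and yields $\theta+1+\epsilon D$.

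The same computation applies from any Phase I history at which $i$ has not lied, holds the product posteriors on the rounds that enter $F_i$, and expects $j$ to follow the protocol. We condition on that history and count losses from that point on. Earlier deviations in actions do not matter, because (E1) and \eqref{luck} hold for all records.

\textbf{(Part 5: histories off the path.)} Call a player \emph{clean} if all its reports so far were its true records and it has objected exactly to the impossible reports. We prescribe $i$'s behavior at three kinds of information sets.
\begin{enumerate}
\item[(i)] There has been no objection and $i$ is clean. It follows the protocol.
\item[(ii)] There has been an objection and $i$ is clean. It plays Phase II with target $j$ and names $j$.
\item[(iii)] There was an objection in round $\nu$, and $i$ was clean at the start of that round. In it, $i$ either objected to a possible report, or made a report that is impossible given some $z_j$ with $q(z_{i\nu},z_j)>0$. It plays Phase II with target $i$ and names itself.
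\end{enumerate}
In all three cases final reports are truthful.

At these sets give each unprescribed action probability $\zeta$, and each unprescribed message in round $t$ probability $\zeta^{(T+1)(T+1-t)}$. Assign an agent to every other information set, with the payoff of the player who moves there, and require it to put probability at least $\zeta$ on each choice. Take a Nash equilibrium among these agents and let $\zeta\to0$ along a subsequence. The limit is a consistent assessment with no profitable one-shot deviation at the unprescribed sets.

Consider the beliefs at the prescribed sets. A history contains at most $T$ action trembles by $j$. Hence an explanation with no message error, or with a single late one, is infinitely more likely than any explanation with an earlier error. This gives the following.
\begin{itemize}
\item At (i), unless $i$ has just heard an impossible report, $i$ believes that $j$ is clean.
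\item At (iii), a clean $j$ is compatible with what $i$ saw, so $i$ believes that $j$ is at (ii).
\item At (ii), or just after an impossible report, $i$ believes that $j$'s first error was the false objection or impossible report in question. Once the objection is made, such a $j$ is at (iii).
\end{itemize}
Within each explanation the likelihood factors across rounds. Since $j$'s mixed actions are attentive, no trembles are needed to explain the rounds that enter $i$'s transfer. So $i$ has the product posteriors on those rounds.

Parts 3 and 4 now show that the prescribed behavior is optimal, except possibly for the decision to object to an impossible report in round $t$. Objecting yields at least $(T+1-t)T^3-CT$. Any other continuation yields at most $(T-t)T^3+CT^2$. So objecting is optimal too. In a finite game with perfect recall, a consistent assessment with no profitable one-shot deviation is a sequential equilibrium \citep{HJS}.
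\end{pf}

\subsection{Proof of the Main Theorems}
\textbf{Rewards and Talk Are Enough:} Choose $d>0$ so that the closed ball of radius $2d$ around $v$ lies in $\cQ$, and let $\lambda$ be a unit vector. If $\lambda$ has a positive coordinate, Lemma~\ref{pos} gives $k(\lambda)\ge\lambda\cdot v+2d$. If $\lambda\le0$, then $v+2d\lambda\ge\mm$, and Lemma~\ref{neg} gives $k(\lambda)\ge\lambda\cdot\mm\ge\lambda\cdot v+2d$. Now apply Lemma~\ref{rec}.

\medskip\noindent\textbf{A Mediator Adds Nothing:} Let $v$ be a limit of Nash equilibrium payoffs as $\delta\to1$.

We first show that $v\ge\mm$. In the discounted zero-sum game with payoff $u_i$, both sides have stationary optimal strategies \citep{Shapley}. Player $i$'s strategy uses only the state and fresh private randomness, so it guarantees the value under any communication. Against $j$'s optimal strategy, $i$ has a stationary reply with rate at least $\mm_i$. By (F1) the value is at least $\mm_i-O(1-\delta)$.

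To prove that $v\in\cE$, we show that $\lambda\cdot v\le\max_{x\in\cE}\lambda\cdot x$ for every $\lambda$. Let $\alpha^*$ be a stationary profile in which each player minmaxes the other, and put $x^0=\bar\rho(\alpha^*)$. By Lemma~\ref{basic}(a), $x^0_i$ is the rate of some reply to $\alpha^*_j$. So $x^0\le\mm\le v$, which settles the case $\lambda\le0$.

By symmetry it remains to treat $\lambda_1>0$. Along a subsequence, the equilibrium occupation measures $(1-\delta)\sum_t\delta^{t-1}\Pr(s_t=s,a_t=a)$ converge to some $\mu(s,a)$. We have $v=\sum\mu(s,a)u(s,a)$, and under $\mu$ the next state has the same law as the current one.

Fix $s$, $a_2$ and $\beta_2\in K_2(a_2)$ at $s$. Player 2 can deviate as follows. Whenever its strategy draws $a_2$ in state $s$, it plays $\beta_2$, translates its record by $\kappa$, and continues as if the translated record were real. By \eqref{imit} this does not change the joint law of the states, the messages, player 1's records and the translated records. The deviation cannot be profitable, so in the limit
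\[
\sum_{a_1}\mu(s,a_1,a_2)\big[u_2(s,a_1,\beta_2)-u_2(s,a_1,a_2)\big]\le0 .
\]
Let $\alpha^{s,a_2}$ be the profile in which player 1 uses $\mu(\cdot\mid s,a_2)$, chosen arbitrarily if undefined, and player 2 uses $a_2$. The inequality says that $\bar u_2=u_2$ at this profile whenever $\mu(s,a_2)>0$. Since $\bar u_1\ge u_1$ and $\lambda_1>0$,
\[
\lambda\cdot v\le\sum_{s,a_2}\mu(s,a_2)\,\lambda\cdot\bar u(s,\alpha^{s,a_2}).
\]
Consider the unichain decision problem in which choosing $a_2$ at $s$ has reward $\lambda\cdot\bar u(s,\alpha^{s,a_2})$ and the transitions of $\alpha^{s,a_2}$. Averaging its optimality inequality over $\mu$ shows that the right side is at most its best rate. By (F1) that rate equals $\lambda\cdot\bar\rho(\alpha)$ for some stationary $\alpha$.

\medskip\noindent\textbf{Cooperation Is Sustainable:} Let $v>\mm$ be efficient. If $v$ were the only efficient payoff, it would be best for both players. So there is another efficient payoff $v'$, and both lie in $\cE$ by Lemma~\ref{basic}(b). The coordinates of $v'-v$ have opposite signs, while both coordinates of $v-x^0$ are positive. Hence $v$, $v'$ and $x^0$ span a nondegenerate triangle in $\cE$. Its interior points near $v$ are interior to $\cQ$. This completes the proof of Theorem~\ref{two}.

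\medskip\noindent\textbf{Proof of Theorem~\ref{many}:} Choose $d>0$ so that the closed ball of radius $2d$ around $v$ lies in $\cE\cap\{x\ge v^D\}$. Argue as for part 1 of Theorem~\ref{two}, using the bound $k(\lambda)\ge\lambda\cdot v^D$ from Lemma~\ref{pos} when $\lambda\le0$. For the last statement, efficient payoffs lie in $\cE$, and a closed convex set with an interior is the closure of that interior. \hfill$\square$

\end{document}
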